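# A √(n log n) threshold for detecting planted cliques with sublinear low-degree tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a random graph on $n$ vertices an efficient test must read to detect a planted clique of size $k$. Time $\widetilde O(n^{3/2})$ suffices once $k$ is a large multiple of $\sqrt{n\log n}$. Smaller cliques, down to size $\sqrt n$, are still detectable in polynomial time, and Mardia, Verchand and Wein (2024) asked whether they are detectable in time $n^{2-\varepsilon}$. We answer negatively in the low-degree framework, which we extend to adaptive queries. If $k=o(\sqrt{n\log n})$, every test of degree $O(\log n)$ needs $n^{2-o(1)}$ queries. Earlier lower bounds in this range did not exceed $n^{3/2}$, even without adaptivity. The bound is tight: for $\sqrt n\le k=o(\sqrt{n\log n})$ and any budget between $n^{3/2+\varepsilon}$ and $n^{2-\varepsilon}$, the least degree that permits detection is $\Theta\big(\log n\cdot\log(n\log n/k^2)\big)$.

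## 1 Introduction

*Planted clique* is the problem of deciding whether a clique on $k$ random vertices has been added to the random graph $G(n,1/2)$. It is the usual starting point for explaining computational barriers in high-dimensional statistics, such as the one in sparse principal component analysis (Berthet and Rigollet, 2013). Vertex degrees expose the clique when $k\ge C\sqrt{n\log n}$ (Kučera, 1995). Spectral methods reach $k=\Omega(\sqrt n)$ (Alon, Krivelevich and Sudakov, 1998). For $k\ge C\sqrt n$, time $\widetilde O(n^2)$ is enough (Dekel, Gurel-Gurevich and Peres, 2014; Deshpande and Montanari, 2015).

Does a test have to read the whole graph? With unlimited computation, $\widetilde\Theta(n^2/k^2)$ entries of the adjacency matrix are necessary and sufficient (Rácz and Schiffer, 2020). The known efficient methods read more. Mardia, Asi and Chandrasekher (2020) achieve time $\widetilde O(n^{3/2})$ when $k\ge C\sqrt{n\log n}$. For $\sqrt{n\log\log n}\ll k\ll\sqrt{n\log n}$, their running time is $\widetilde O(n^2e^{-k^2/(24n)})$, which is $n^{2-o(1)}$. The best known exponent therefore jumps from $3/2$ to $2$ at $k\asymp\sqrt{n\log n}$. The first open problem of Mardia, Verchand and Wein (2024, Section 1.2) asks whether time $O(n^{2-\varepsilon})$ is possible below this point.

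In this paper, we prove that the jump is unavoidable for *low-degree tests*, even when they choose their queries adaptively. We determine the degree needed to avoid it up to a constant factor. We also prove a lower bound for tests of much higher degree that are built from subgraphs of bounded treewidth. For these, the savings $e^{-\Theta(k^2/n)}$ above have the best possible form. The results are unconditional, but they concern these classes of tests and not all polynomial-time algorithms.

*Low-degree polynomials* are a standard proxy for efficient computation in planted problems (Hopkins, 2018). Mardia, Verchand and Wein (2024), the work closest to ours, brought them to sublinear algorithms. For $k=n^{1/2+\gamma}$, they showed that non-adaptive tests of degree $o(\log^2n)$ need $(n/k)^{3-o(1)}$ queries. Mardia, Asi and Chandrasekher (2020) obtained the same exponent for certain structured non-adaptive algorithms, assuming the planted clique conjecture. Huleihel, Mazumdar and Pal (2024) and Huleihel (2026) study query complexity for other planted subgraphs. For cliques of size $k\ge\sqrt n$, none of these lower bounds exceeds $n^{3/2}$.

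*Fourier analysis of decision trees* is the background for our main lemma. Schramm and Steif (2010) showed that if an algorithm reads each bit with probability at most $\delta$, then the function it computes has at most a fraction $d\delta$ of its squared norm at level $d\ge1$. One factor of $\delta$ is too little here. We obtain a power of $\delta$ that grows with the *vertex cover number* of the subgraphs involved. The proof uses a martingale induction on derivatives, as Girish, Tal and Wu (2021) do for parity decision trees. The additional step is to reveal two whole rows of the matrix after each derivative, which forces the differentiated pairs to form a matching.

## 2 Query settings for planted clique

### 2.1 Description of the problem

The input is $Y=(Y_e)\in\{\pm1\}^{\binom{[n]}2}$. Under $\mathbb P_0$ it is uniform. Under $\mathbb P_1$, we draw a uniform $k$-subset $S\subseteq[n]$, set $Y_e=1$ for $e\subseteq S$, and leave the other entries independent and uniform. We write $\rho=k/n$. Logarithms are natural unless a base is shown.

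A *test with budget* $Q$, where $1\le Q\le\binom n2$, is a randomized algorithm that reads at most $Q$ entries and outputs a real number $T$ with $\mathbb E_0T^2<\infty$. Each query may depend arbitrarily on the earlier answers. A sequence of tests *weakly separates* the two distributions if $\mathbb E_1T\ne\mathbb E_0T$ and
$$\sqrt{\max(\operatorname{Var}_0T,\operatorname{Var}_1T)}=O\big(|\mathbb E_1T-\mathbb E_0T|\big).$$
It *strongly separates* them if this holds with $o(\cdot)$.

We identify a set $H$ of pairs with a graph. It has $|H|$ edges, $v(H)$ non-isolated vertices, and a smallest vertex cover of size $\tau(H)$. Let $\chi_H=\prod_{e\in H}Y_e$ and $\widehat T(H)=\mathbb E_0[T\chi_H]$. The output, averaged over the internal randomness, is the polynomial
$$\mathbb E[T\mid Y]=\sum_H\widehat T(H)\chi_H .$$

The *degree*, *cover number* and *width* of a test are the largest values of $|H|$, $\tau(H)$ and the treewidth of $H$, respectively, over all $H$ with $\widehat T(H)\neq0$. We always have width $\le$ cover number $\le$ degree. Three examples show what these measures capture.

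- A polynomial of degree $D$ in a fixed set of $Q$ entries has degree at most $D$. This is the class of Mardia, Verchand and Wein (2024).
- Any unbiased estimator of a polynomial of degree $D$ has degree at most $D$, however it selects its queries. Adaptive importance sampling of a subgraph count is an instance.
- A sum of arbitrary functions, each depending on $j$ rows, has cover number at most $j$. The number of vertices whose sampled degree exceeds a threshold is an instance with $j=1$.

Let $\pi_H=\mathbb E_1\chi_H$. This is the probability that all non-isolated vertices of $H$ lie in $S$, so $0\le\pi_H\le\rho^{v(H)}$. For a family $\mathcal H$ of nonempty graphs, define
$$\operatorname{Adv}_{\mathcal H}(T)=\sum_{H\in\mathcal H}\pi_H\widehat T(H).$$
If $\mathcal H$ contains every nonempty $H$ with $\widehat T(H)\ne0$, then $\operatorname{Adv}_{\mathcal H}(T)=\mathbb E_1T-\mathbb E_0T$.

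### 2.2 Baseline comparison: Reading a few whole rows

We first give the test that our lower bounds will match. Restricting to the common neighbors of a few clique vertices strengthens the signal, as observed by Alon, Krivelevich and Sudakov (1998). Algorithm 1 combines this device with the row sampling of Mardia, Asi and Chandrasekher (2020). Its cost is governed by
$$\Gamma=1+\log\frac{n\log n}{k^2}.$$

**Algorithm 1.** *Input:* $n$, $k$ and $\eta\in(0,1/4)$.

1. Set $\ell=\lceil8\log_2n\rceil$ and $j=\lceil2\log_2(\ell n/k^2)\rceil+j_0$, where $j_0$ is a large integer depending only on $\eta$.
2. Let $R$ be the first $\lfloor n^{1/2+\eta}\rfloor$ vertices. Read all entries between $R$ and its complement.
3. For each $A\subseteq R$ with $|A|=j$, compute
$$X_A=\frac1{k(2^j-1)}\sum_{v\notin R}\Big(\prod_{u\in A}(1+Y_{uv})-1\Big).$$
4. Output $T=\sum_AX_A^{2\ell}$.

**Theorem 1** (proof in Appendix A). *Fix $\eta\in(0,1/4)$ and let $\sqrt n\le k\le\sqrt{n\log n}$. Algorithm 1 strongly separates $\mathbb P_0$ and $\mathbb P_1$ with at most $n^{3/2+\eta}$ non-adaptive queries. It has cover number $O_\eta(\Gamma)$, degree $O_\eta(\Gamma\log n)$ and running time $n^{O_\eta(\Gamma)}$. Declaring a clique when $T\ge1$ errs with probability $o(1)$.*

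For $k=c\sqrt{n\log n}$ with any fixed $c\in(0,1]$, the degree is logarithmic and the time is polynomial. Both bounds deteriorate as soon as $k=o(\sqrt{n\log n})$, because then $\Gamma\to\infty$.

## 3 The lower bounds and their consequences

The bounds compare the strength of the signal in one row with the fraction of the graph that is read.

**Definition 1.** The **row signal** and the **savings** are
$$\lambda=\max\Big(1,\frac{k^2}n\Big)\qquad\text{and}\qquad L=\log\frac{n^2}Q .$$

**Remark 1.** Joining the clique raises the degree of a vertex by about $k/\sqrt n$ standard deviations. The open problem concerns $\lambda=o(\log n)$ and $L\ge\varepsilon\log n$, where the savings are much larger than the row signal.

Our main result bounds the low-degree part of the advantage of every test.

**Theorem 2** (proof in Section 4). *Suppose that $L\ge10^4\lambda$ and*
$$1\le D\le\frac L{40}\log\frac L\lambda .$$
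*Let $\mathcal H$ be the family of nonempty graphs with at most $D$ edges. Every test with budget $Q$ satisfies*
$$|\operatorname{Adv}_{\mathcal H}(T)|\le2\Big(\frac Q{n^2}\Big)^{1/16}\sqrt{\operatorname{Var}_0T}. \tag{1}$$
*In particular, the right side bounds $|\mathbb E_1T-\mathbb E_0T|$ for every test of degree at most $D$.*

**Corollary 1.** *Fix $\varepsilon\in(0,1/4)$, and let $k=o(\sqrt{n\log n})$ and $Q\le n^{2-\varepsilon}$. No test with budget $Q$ and degree $O(\log n)$ weakly separates $\mathbb P_0$ and $\mathbb P_1$. If also $k\ge\sqrt n$ and $Q\ge n^{3/2+\varepsilon}$, then the least degree needed for weak or for strong separation is $\Theta_\varepsilon(\Gamma\log n)$, with or without adaptivity.*

*Proof.* We have $L\ge\varepsilon\log n$ and $L/\lambda\to\infty$. Theorem 2 thus excludes all degrees up to $\frac\varepsilon{40}\log n\cdot\log(\varepsilon\log n/\lambda)$. This quantity is $\omega(\log n)$, and it is $\Omega_\varepsilon(\Gamma\log n)$ when $k\ge\sqrt n$. Theorem 1 with $\eta=\varepsilon$ gives the upper bound. ∎

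Some polynomials of high degree are cheap to evaluate, and treewidth is the usual measure of the cost of counting a subgraph (Alon, Yuster and Zwick, 1995). Our second bound restricts the width and the cover number and leaves the degree free.

**Theorem 3** (proof in Appendix B). *Let $w,D\ge1$ be integers with*
$$L\ge50\cdot8^w\lambda+20(w+1)^2\log\big(2(w+1)D\big).$$
*Then every test with budget $Q$ satisfies (1) for the family $\mathcal H$ of nonempty graphs with treewidth at most $w$ and $\tau(H)\le D$.*

**Remark 2.** For fixed $w$, a weakly separating test of width $w$ and cover number $D$ therefore needs
$$Q=\Omega\big(n^2e^{-O(\lambda)}D^{-O(1)}\big).$$
This is $n^{2-o(1)}$ when $k=o(\sqrt{n\log n})$ and $D=n^{o(1)}$. For polylogarithmic $D$, it matches the running time of Mardia, Asi and Chandrasekher (2020) up to logarithmic factors and the constant in the exponent.

**Remark 3.** Under all the assumptions of Corollary 1, Theorem 3 applies with $w=D=\lfloor\Gamma/3\rfloor$ for large $n$. Together with Theorem 1, it shows that the least cover number of a separating test is $\Theta_\varepsilon(\Gamma)$.

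## 4 Proof of Theorem 2

All expectations and norms in this section are under $\mathbb P_0$. For a function $h$ of $Y$, write
$$\partial_eh=\sum_{H\ni e}\widehat h(H)\chi_{H\setminus\{e\}}.$$
We use three classical inequalities. In the first two, $(Z_t)_{t\le Q}$ is a martingale.

- **Burkholder (1988).** If $Z_0=0$, then $\mathbb EZ_Q^4\le3^4\,\mathbb E\big(\sum_t(Z_t-Z_{t-1})^2\big)^2$.
- **Doob's maximal inequality.** $\mathbb E\max_tZ_t^4\le(4/3)^4\,\mathbb EZ_Q^4$.
- **Bonami (1970).** $\|h\|_4^2\le\sum_H3^{|H|}\widehat h(H)^2$.

The following lemma says that a test with a small budget is almost uncorrelated with any symmetric polynomial whose graphs are hard to cover.

**Lemma 1.** *Let $g$ be a function of $Y$ that is invariant under permutations of the vertices. Suppose that $\tau(H)=\tau\ge1$ whenever $\widehat g(H)\ne0$, and that $2^{13}\tau^2Q\le n^2$. Then every test with budget $Q$ satisfies*
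$$\big(\mathbb E[Tg]\big)^2\le\operatorname{Var}_0T\cdot\Big(\frac{2^{13}\tau^2Q}{n^2}\Big)^{\tau/4}\,W,\qquad\text{where }W=\sum_H4^{|H|}\widehat g(H)^2 .$$

*Proof.* Fix the internal randomness of the test. By adding queries, we may assume that it reads exactly $Q$ distinct pairs $q_1,\dots,q_Q$.

For $U\subseteq[n]$, let $\mathcal F_t^U$ be the $\sigma$-field generated by the first $t$ answers and by all entries whose pair meets $U$. Let $K_t^U$ be the set of pairs revealed in this way. Each atom of $\mathcal F_t^U$ is a subcube that fixes exactly the entries in $K_t^U$. Hence, for every $h$,
$$\mathbb E[h\mid\mathcal F_t^U]=\sum_{H\subseteq K_t^U}\widehat h(H)\chi_H. \tag{2}$$
Define $\Phi_U(h)=\|\mathbb E[h\mid\mathcal F_Q^U]\|_4^4$.

**First step: one derivative.** Suppose that every $H$ with $\widehat h(H)\ne0$ has an edge disjoint from $U$. We claim that
$$\Phi_U(h)\le256\,Q\sum_{e:\,e\cap U=\emptyset}\Phi_{U\cup e}(\partial_eh). \tag{3}$$

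Consider the martingales $Z_t=\mathbb E[h\mid\mathcal F_t^U]$ and $Z_t^e=\mathbb E[\partial_eh\mid\mathcal F_t^U]$. By (2) and the assumption, $Z_0=0$. Equation (2) also gives
$$Z_t-Z_{t-1}=\mathbf 1\{q_t\cap U=\emptyset\}\,Y_{q_t}Z_{t-1}^{q_t}.$$
No pair is queried twice, so the Cauchy–Schwarz inequality yields
$$\Big(\sum_t(Z_t-Z_{t-1})^2\Big)^2\le Q\sum_t(Z_t-Z_{t-1})^4\le Q\sum_{e:\,e\cap U=\emptyset}\max_t\,(Z_t^e)^4 .$$
Take expectations and apply the inequalities of Burkholder and Doob. Since $3^4(4/3)^4=256$, we obtain
$$\Phi_U(h)\le256\,Q\sum_{e:\,e\cap U=\emptyset}\Phi_U(\partial_eh).$$
Finally, $\mathcal F_Q^U\subseteq\mathcal F_Q^{U\cup e}$, so Jensen's inequality gives $\Phi_U\le\Phi_{U\cup e}$. This proves (3).

**Second step: iteration along a matching.** Let $m=\lceil\tau/2\rceil$. Take disjoint pairs $e_1,\dots,e_i$ with $0\le i<m$, and let $U$ be the set of their endpoints. Then $|U|\le2m-2<\tau$. Every graph in the Fourier support of $g$ therefore has an edge disjoint from $U$, and this edge is none of $e_1,\dots,e_i$. So (3) applies to $h=\partial_{e_i}\cdots\partial_{e_1}g$ and this $U$.

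Let $\mathcal M$ be the set of ordered $m$-tuples of disjoint pairs. For $M\in\mathcal M$, let $\partial_M$ be the corresponding iterated derivative. Applying (3) $m$ times, followed by Jensen's inequality, gives
$$\Phi_\emptyset(g)\le(256\,Q)^m\sum_{M\in\mathcal M}\|\partial_Mg\|_4^4. \tag{4}$$

**Third step: symmetry.** Bonami's inequality gives
$$\|\partial_Mg\|_4^2\le\sum_{H\supseteq M}3^{|H|}\widehat g(H)^2 .$$
Vertex permutations preserve $g$ and act transitively on $\mathcal M$, so the right side equals its average over $M$. A graph $H$ contains at most $|H|^m$ members of $\mathcal M$. The elementary inequality $y\le2(4/3)^y$, at $y=|H|/m$, gives $|H|^m\le(2m)^m(4/3)^{|H|}$. Therefore
$$\|\partial_Mg\|_4^2\le\frac{(2m)^m\,W}{|\mathcal M|}.$$

The hypothesis of the lemma implies $2m-1\le\tau\le n/2$, so
$$|\mathcal M|=\prod_{i=0}^{m-1}\binom{n-2i}2\ge\Big(\frac{n^2}8\Big)^m.$$
Substituting into (4) and using $\tau/2\le m\le\tau$, we get
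$$\big\|\mathbb E[g\mid\mathcal F_Q^\emptyset]\big\|_2^2\le\Phi_\emptyset(g)^{1/2}\le\Big(\frac{2^{13}m^2Q}{n^2}\Big)^{m/2}W\le\Big(\frac{2^{13}\tau^2Q}{n^2}\Big)^{\tau/4}W .$$

This holds for every value of the internal randomness. It thus also bounds $\|\mathbb E[g\mid\mathcal F]\|_2^2$, where $\mathcal F$ is generated by that randomness and the answers. Since $T$ is $\mathcal F$-measurable and $\mathbb Eg=0$, we have $\mathbb E[Tg]=\mathbb E\big[(T-\mathbb ET)\,\mathbb E[g\mid\mathcal F]\big]$. The Cauchy–Schwarz inequality completes the proof. ∎

Lemma 1 reduces both lower bounds to counting graphs.

**Lemma 2.** *Let $\mathcal H$ be a family of nonempty graphs that is closed under vertex permutations, with $\tau(H)\le D$ for all $H\in\mathcal H$. Put*
$$W_\tau=\sum_{H\in\mathcal H:\ \tau(H)=\tau}4^{|H|}\rho^{2v(H)}.$$
*If $L\ge100+20\log D$ and $W_\tau\le e^{\tau L/10}$ for all $1\le\tau\le D$, then (1) holds.*

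*Proof.* Let $g_\tau$ be the sum of $\pi_H\chi_H$ over the $H\in\mathcal H$ with $\tau(H)=\tau$. Each $g_\tau$ is invariant under vertex permutations, and $\operatorname{Adv}_{\mathcal H}(T)=\sum_\tau\mathbb E[Tg_\tau]$.

The condition on $L$ gives $(2^{13}D^2)^{1/4}\le e^{L/40}$. Since $Q/n^2=e^{-L}$, Lemma 1 applies to each $g_\tau$ and yields
$$\big(\mathbb E[Tg_\tau]\big)^2\le\operatorname{Var}_0T\cdot e^{\tau L(1/40-1/4+1/10)}=\operatorname{Var}_0T\cdot e^{-\tau L/8}.$$
Taking square roots and using $\sum_{\tau\ge1}e^{-\tau L/16}\le2e^{-L/16}$ proves (1). ∎

**Conclusion of the proof of Theorem 2.** A graph with $\tau(H)=\tau$ is specified by a minimum vertex cover $U$, the edges inside $U$, and the neighborhood in $U$ of each other vertex. No vertex of $U$ is isolated. Hence, for every $x>0$,
$$\sum_{H:\,\tau(H)=\tau}x^{|H|}\rho^{2v(H)}\le\binom n\tau\rho^{2\tau}(1+x)^{\binom\tau2}\Big(1+\rho^2(1+x)^\tau\Big)^{n}\le\lambda^\tau e^{x\tau^2/2}\exp\big(\lambda e^{x\tau}\big). \tag{5}$$

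Choose $x=\beta/\tau$ with $\beta=\frac12\log(L/\lambda)$. Then $\lambda e^{\beta/2}\le\lambda e^\beta=\sqrt{\lambda L}\le L$, so the right side of (5) is at most $L^\tau e^{\sqrt{\lambda L}}$.

The assumption on $D$ reads $D\le L\beta/20$. Since $\max(1,y)\le e^{y/e}$ for $y>0$, every $H$ with $|H|\le D$ satisfies
$$\Big(\frac4x\Big)^{|H|}\le\exp\Big(\frac{4D\tau}{e\beta}\Big)\le\exp\Big(\frac{\tau L}{5e}\Big).$$
Combining the two estimates and using $L\ge10^4\lambda\ge10^4$, we find
$$\log W_\tau\le\tau\Big(\frac L{5e}+\log L+\sqrt{\lambda L}\Big)\le\tau L\,(0.074+0.001+0.01)<\frac{\tau L}{10}.$$
Finally, $\tau(H)\le|H|\le D\le L^2$ on $\mathcal H$, and $L\ge100+40\log L$. Lemma 2 applies, and the theorem follows. ∎

### 4.1 Discussion

**Scope of the lower bound.** For general algorithms, a low-degree bound is evidence and not a proof, and the heuristic has known exceptions (Holmgren and Wein, 2021). An unconditional version of Corollary 1 for all polynomial-time algorithms would imply $\mathrm P\ne\mathrm{NP}$. The reason is that $\widetilde O(n)$ queries followed by a clique search suffice when $k\ge\sqrt n$ (Rácz and Schiffer, 2020).

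**Reductions.** Theorem 1 also limits what a reduction can show. Algorithm 1 runs in time $n^{O(\log\log n)}$ throughout the range of the open problem. Suppose that a polynomial-time black-box reduction turned any detector with budget $n^{2-\varepsilon}$ in this range, for some $\varepsilon<1/2$, into a detector for cliques of size $N^{1/2-\gamma}$ in $N$-vertex graphs. The latter problem could then be solved in time $N^{O(\log\log N)}$, whereas the best known time is $N^{\Theta(\log N)}$.

## 5 Conclusion

For tests of logarithmic degree, a polynomial saving over reading the whole graph becomes possible exactly at the scale $k\asymp\sqrt{n\log n}$, and adaptivity does not move this threshold. It remains open whether the same holds for all polynomial-time algorithms under the form of the planted clique conjecture that assumes hardness for every $k=o(\sqrt n)$. Lemma 1 uses only the null distribution and vertex symmetry, so it is available for any other structure planted at random in $G(n,1/2)$.

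## A Proof of Theorem 1

Here $\lambda=k^2/n\in[1,\log n]$, $j=O_\eta(\Gamma)$ and $2^j=O_\eta(\log^2n)$. Every monomial of $X_A^{2\ell}$ has at most $2\ell j$ edges, all meeting $A$. There are at most $n^j$ sets $A$. The claims on the budget, degree, cover number and running time follow. We now prove separation, taking $n$ large.

**Moments of one term.** Condition on $S$, with $S=\emptyset$ under $\mathbb P_0$. Let $s=|S\cap R|$ and $t=|A\setminus S|$.

The summands $\prod_{u\in A}(1+Y_{uv})-1$ are independent and take values in $\{-1,2^j-1\}$. For $v\notin S$, the mean is $0$ and the variance is at most $2^j$. We call these *null summands*. For $v\in S$, the mean is $2^{j-t}-1$ and the variance is at most $4^j$. Hence $0\le\mathbb E[X_A\mid S]\le2^{-t}$, and the variances add up to at most $n2^j+k4^j\le2n2^j$.

Bernstein's inequality implies that a sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, has $L^p$ norm $O(\sigma\sqrt p+bp)$ for $p\ge2$. Thus, for a universal constant $C$ and conditionally on $S$,
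$$\big\|X_A-\mathbb E[X_A\mid S]\big\|_{4\ell}\le C\sqrt{\frac\ell{\lambda2^j}}\le C\,2^{-j_0/4}\,2^{-j/4}\le\frac\eta{100}\,2^{-j/4}. \tag{6}$$
The last inequality fixes the choice of $j_0$.

If $t\ge1$, then $\|X_A\|_{4\ell}\le2^{-t}+2^{-j/4}/4\le2^{-t/4}$, and so
$$\|X_A^{2\ell}\|_2\le2^{-t\ell/2}\le n^{-4t}. \tag{7}$$
Under $\mathbb P_0$, every $A$ has $t=j$. Therefore $(\mathbb E_0T^2)^{1/2}\le n^{-3j}$.

**The planted distribution.** Let $\bar s=k|R|/n\ge n^\eta/2$. The Chernoff bound, which holds for sampling without replacement (Hoeffding, 1963), gives
$$|s-\bar s|\le\bar s^{3/4}\tag{8}$$
except with probability $2\exp(-\sqrt{\bar s}/3)$. Fix an $S$ satisfying (8). The estimates below are uniform over such $S$.

At most $\binom s{j-t}n^t\le\binom sjn^t$ sets $A$ have $|A\setminus S|=t$. By (7), the terms with $t\ge1$ have total conditional $L^2$ norm at most $2n^{-3}\binom sj$.

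It remains to study $T^\circ=\sum_{A\subseteq S\cap R}X_A^{2\ell}$. Define
$$X^\circ=1+\frac{\Sigma}{k(2^j-1)},$$
where $\Sigma$ is a sum of $n-|R|-k$ independent null summands. Put
$$\mu=\|X^\circ\|_{2\ell}\ge1,\qquad V=\mu^{2\ell}\,\frac{\bar s^{\,j}}{j!}.$$
Neither depends on $S$, and $V\to\infty$.

For $A\subseteq S$, replacing $s$ null summands of $X_A$ by $2^j-1$ produces a copy of $X^\circ$ and changes the value by at most $2s/k$. Since $\ell s/k\to0$, we get $\mathbb E[X_A^{2\ell}\mid S]=(1+o(1))\mu^{2\ell}$. By (8), $\binom sj=(1+o(1))\bar s^{\,j}/j!$. Hence
$$\mathbb E[T^\circ\mid S]=(1+o(1))V.$$

Given $S$, terms indexed by disjoint sets are independent. At most a fraction $j^2/s$ of the ordered pairs of $j$-subsets of $S\cap R$ intersect. By (6),
$$\mathbb E[X_A^{4\ell}\mid S]\le(1+\eta/100)^{4\ell}\le n^{\eta/2}.$$
Therefore
$$\operatorname{Var}(T^\circ\mid S)\le\frac{j^2}s\binom sj^2n^{\eta/2}=o(V^2).$$

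Both $T$ and $V$ are always at most $\exp(O(\log^2n))$, so the sets $S$ violating (8) contribute $o(1)$ to $\mathbb E_1(T-V)^2$. We conclude that $\mathbb E_1(T-V)^2=o(V^2)$, while $\mathbb E_0T^2=o(1)$. This proves strong separation. Markov's inequality gives the claim about the threshold $T\ge1$. ∎

## B Proof of Theorem 3

We verify the conditions of Lemma 2. The hypothesis implies $L\ge100+20\log D$, so it suffices to bound $W_\tau$.

We use two standard facts. Treewidth does not increase under taking minors. A graph of treewidth at most $w$ has a vertex ordering in which every vertex has at most $w$ later neighbors. If such a graph has $p$ vertices, it therefore has at most $wp$ edges and at most $2^wp$ nonempty cliques, each of size at most $w+1$.

**Encoding a graph.** The following contraction argument is familiar from kernelization on sparse graphs (see Gajarský et al., 2017). Let $H\in\mathcal H$ have a minimum vertex cover $U$ of size $\tau$. Start with $J=H[U]$ and go through the vertices $y\notin U$ in order. If two neighbors of $y$ are not yet adjacent in $J$, add one such pair to $J$ and call $y$ *special*.

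The final $J$ is a minor of $H$, because each added edge comes from contracting a path through its own special vertex. So $J$ has treewidth at most $w$, and there are at most $w\tau$ special vertices.

Let $B$ consist of $U$ and the special vertices, and put $b=(w+1)D$. Then $|B|\le(w+1)\tau\le b$, and $H[B]$ has at most $w(w+1)\tau$ edges. No vertex of $B$ is isolated in $H$. The neighborhood of each vertex outside $B$ is either empty or a clique of $J$.

**Counting.** The graph $H$ is determined by $B$, $U$, $J$, $H[B]$ and these neighborhoods. We sum the weight $4^{|H|}\rho^{2v(H)}$ over them in three stages.

1. The choice of $B$, with weight $\rho^{2|B|}$, contributes at most $(1+\rho^2)^n\le e^\lambda$.
2. Given $B$, there are at most $b^\tau$ choices of $U$, at most $b^{2w\tau}$ choices of $J$, and at most $b^{2w(w+1)\tau}$ choices of $H[B]$. With the weight $4^{|H[B]|}$, they contribute at most $(2b)^{2(w+1)^2\tau}$.
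3. Given $J$, the vertices outside $B$ contribute at most
$$\big(1+\rho^2\cdot2^w\tau\cdot4^{w+1}\big)^n\le\exp(4\cdot8^w\lambda\tau).$$

Multiplying these bounds gives
$$\log W_\tau\le\tau\Big(5\cdot8^w\lambda+2(w+1)^2\log\big(2(w+1)D\big)\Big)\le\frac{\tau L}{10}.$$
Lemma 2 now yields (1). ∎
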